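\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\pr}{pr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tss}{\tau_{SS}^{(d)}}

\title{Control Times for Single-Input Bilinear Quantum Systems with Few Control Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the state-to-state control time of a $d$-level quantum system with drift $A$ and one unbounded control, when the control operator has only $k$ distinct eigenvalues. We prove that this time is always at least $c\,d\,e^{-\sqrt{\ln k\ln d}}/(k\|A\|\ln^3 d)$. For fixed $k$, the bound is attained with high probability, up to a factor $e^{o(\sqrt{\ln d})}$, if the eigenspaces are Haar distributed, their dimensions are of order $d$, and the drift spectrum does not cluster. For drift eigenvalues $j^a$, Chambrion and Mendico showed that the control time vanishes when $a>3/2$, for isotropic ensembles with an eigenvalue density. We obtain the same conclusion for $a\ge1$ and every isotropic ensemble whose multiplicities stay below $(1-\delta)d$ for a fixed $\delta>0$. For this larger class, the exponent $1$ cannot be lowered.
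\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Control time in large dimension}

Given real numbers with $|\lambda_1|\le|\lambda_2|\le\cdots$ and a dimension $d\ge2$, let $A=i\,\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and let $B\in\mathfrak u(d)$. We study the system
\[
\frac{d}{dt}\psi(t)=\big(A+u(t)B\big)\psi(t)
\]
on the unit sphere of $\mathbb C^d$. The control $u$ is real and piecewise continuous, with no bound on its size. The state-to-state control time $\tss$ is the infimum of the $T$ such that any unit vector can be steered exactly to any other in time at most $T$.

We ask how fast the drift spectrum must grow for $\tss$ to vanish as $d\to\infty$, when $B$ is in generic position but its eigenvalues may be resonant or repeated.

\subsection{Known Bounds and the Isotropic Framework}

Chambrion and Mendico \cite{CM} take $B=PDP^\dagger$, where $P$ is Haar distributed on $U(d)$ and the independent diagonal matrix $D$ has a density. With $v_d$ the empirical variance of $\lambda_1,\dots,\lambda_d$, they prove that
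\begin{equation}\label{EQ_CM}
c_\epsilon\, v_d^{-1/2}\le\tss\le C_\epsilon\, d^{3/2}v_d^{-1/2}
\end{equation}
with probability at least $1-\epsilon$. The density makes the eigenvalues of $B$ rationally independent, and the resulting bounds do not depend on the law of $D$.

We keep $P$ Haar distributed and remove the density. In this paper, \emph{isotropic} means that $B=PDP^\dagger$ with $D$ deterministic or independent of $P$. An example is $D=i\sigma_z\otimes I_{d/2}$. After a change of basis, it describes a system with a random Hamiltonian that is controlled through a single qubit.

\subsection{Main results}

The first result is a speed limit. It involves no randomness and no assumption on the drift.

\begin{theorem}[Lower bound for $k$ control eigenvalues]\label{THE_lower}
There is an absolute constant $c>0$ such that, if $2\le k\le d$, $A\ne0$, and $B$ has at most $k$ distinct eigenvalues, then
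\[
\tss\ge\frac{c\,d}{\|A\|\,Q\,\ln^3d},\qquad
Q=\min_{m\ge1}\;k^{\frac{m+1}{2}}\Big(\frac dk\Big)^{\frac1{2m}}\le k\,e^{\sqrt{\ln k\,\ln d}},
\]
the minimum being taken over integers.
\end{theorem}

The upper bound needs one assumption on each spectrum.

\begin{assumption}[Non-clustering drift]\label{ASS_drift}
There are $K_0\ge1$ and $\beta\in(0,1]$ such that, for all large $d$ and all $\epsilon\ge1/d$, an interval of length $\epsilon|\lambda_d|$ contains at most $K_0\epsilon^\beta d$ of the numbers $\lambda_1,\dots,\lambda_d$.
\end{assumption}

This implies $\sqrt{v_d}\asymp|\lambda_d|=\|A\|$.

\begin{assumption}[At least $k$ control levels]\label{ASS_control}
There is $\delta>0$ such that, for all large $d$, any set of $k-1$ values contains at most $(1-\delta)d$ eigenvalues of $D$, counted with multiplicity.
\end{assumption}

For $k=2$, this only asks that no multiplicity exceed $(1-\delta)d$. A simple spectrum satisfies the assumption for every fixed $k$. Nothing is required of the gaps of $D$ or of their arithmetic.

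\begin{theorem}[Upper bound for isotropic control operators]\label{THE_upper}
Fix $k\ge2$ and $\epsilon>0$. Let $B=PDP^\dagger$ with $P$ Haar distributed and $D$ deterministic. Under Assumptions \ref{ASS_drift} and \ref{ASS_control},
\[
\lim_{d\to\infty}\mathbb P\left(\tss\le\frac{d}{|\lambda_d|}\,e^{-(1-\epsilon)\sqrt{\ln k\,\ln d}}\right)=1 .
\]
The convergence is uniform over the spectra satisfying the assumptions with given $K_0,\beta,\delta$.
\end{theorem}

By conditioning, the theorem extends to a random $D$, independent of $P$, that satisfies Assumption \ref{ASS_control} with probability tending to $1$. Together, the two theorems give the following.

\begin{corollary}[Asymptotics of the control time]\label{COR_main}
Fix $k\ge2$ and $\delta>0$. Let $B$ be isotropic with exactly $k$ distinct eigenvalues, each of multiplicity at least $\delta d$. Under Assumption \ref{ASS_drift},
\[
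\tss=\frac{d}{|\lambda_d|}\exp\Big(-\big(1+o_{\mathbb P}(1)\big)\sqrt{\ln k\,\ln d}\Big).
\]
\end{corollary}

\subsection{Illustrative Example: The Polynomial Spectrum}

Let $\lambda_j=j^a$ with $a>0$. The map $x\mapsto x^{1/a}$ is H\"older continuous on $[0,1]$, so Assumption \ref{ASS_drift} holds with $\beta=\min(1,1/a)$.

\paragraph{Fast growth ($a>1$).} The control time tends to $0$ in probability for every isotropic ensemble with multiplicities at most $(1-\delta)d$. The bound \eqref{EQ_CM} gives this only for $a>3/2$ and ensembles with a density.

\paragraph{Critical growth ($a=1$).} For the spectrum of the harmonic oscillator, $d/|\lambda_d|=1$ and the subpolynomial factor decides. The control time still tends to $0$ for all these ensembles. With one controlled qubit it equals $2^{-(1+o_{\mathbb P}(1))\sqrt{\log_2d}}$.

\paragraph{Slow growth ($0<a<1$).} With one controlled qubit, $\tss=d^{1-a-o_{\mathbb P}(1)}\to\infty$, although the lower bound in \eqref{EQ_CM} tends to $0$. More generally, Theorem \ref{THE_lower} gives $\tss\to\infty$ for any control operators with at most $d^\kappa$ distinct eigenvalues, if $\kappa+\sqrt\kappa<1-a$. In this range, adding levels slows control down.

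\subsection{Contribution and position with respect to the literature}

The closest results are \eqref{EQ_CM} and the sequel \cite{CM2}, which conjectures that the control time vanishes at $a=3/2$. Both rest on the spanning-tree bound of \cite{Flux}; see also \cite{Vecer} for spanning trees under Haar conjugation. Theorem \ref{THE_upper} implies that the control time vanishes at $a=3/2$, but says nothing about the weight of the tree. The estimates of \cite{Flux} allow some rational relations, using non-resonant couplings. Our controls never isolate a coupling. The reduction of an unbounded control to instantaneous pulses is classical \cite{AC}.

Lloyd and Montangero \cite{LMo} argued that controls with finite bandwidth and precision need a time at least proportional to the dimension. Lloyd and Maity \cite{LMa} proposed constructions for unitary gates that meet the parameter count, relying on conjectures about the independence of generators and nested commutators. Theorem \ref{THE_lower} assumes no bandwidth limit. Corollary \ref{COR_main} shows that, in its setting, the linear law has the correct exponent but can be beaten by more than any power of $\ln d$. We know of no earlier bound at this scale in either direction.

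Several ideas in the proofs come from elsewhere. Sampling times at random in order to count reachable states is due to Poulin, Qarry, Somma and Verstraete \cite{PQSV}. The martingale treatment of the errors follows the analysis of random product formulas \cite{Campbell,CHKT}, and the count uses Warren's theorem \cite{Warren,Alon}. Our addition is a multiscale description, in which the $j$-th Dyson coefficient is recorded on windows of length proportional to $k^j$.

For the upper bound, recursive synthesis of commutators recalls the Solovay--Kitaev algorithm \cite{DN}. Perturbing a well-chosen reference trajectory is the principle of Coron's return method \cite{Coron}. The descent resembles the randomized Kaczmarz method \cite{SV}. Unitary designs made from one Hamiltonian and fixed kicks are studied in \cite{Nandy,YW}; we prove the quantitative statement that we need. The main new ingredient is Proposition \ref{PRO_brackets}. It produces every Lie polynomial of degree $m$ with amplitude $k^{-(1+o(1))m^2/2}$ in unit time, without reversing the drift.

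\subsubsection{Content of the paper}

Section \ref{SEC_prelim} introduces pulse sequences and some moment estimates. Section \ref{SEC_random} proves the two properties of the random matrix $P$ that we use. Section \ref{SEC_brackets} constructs the Lie brackets. Section \ref{SEC_time} proves the main theorems; the lower bound uses only Lemmas \ref{LEM_eigenvector} and \ref{LEM_product}. Section \ref{SEC_conclusion} discusses the assumptions.

\section{Mathematical Framework and Preliminaries}\label{SEC_prelim}

Rescaling time, we assume $\|A\|=1$ in all proofs. We write $\|\cdot\|$ for Euclidean and operator norms, $\tr=\frac1d\Tr$, and $\|Y\|_2^2=\tr Y^\dagger Y$. For a real parameter vector $t$, $|t|$ is its $\ell^1$ norm.

Let $\mathcal T$ be the Banach algebra of real series $f=\sum_wf_w w$ in noncommuting letters $x_1,\dots,x_k$, with norm $|f|=\sum_w|f_w|$. The subspaces of degree at most $n$ and greater than $n$ are $\mathcal T_{\le n}$ and $\mathcal T_{>n}$. In the proof of the upper bound, $d$ is large, and constants may depend on $k,K_0,\beta,\delta,\epsilon$ unless they are called absolute.

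\subsection{Pulse sequences}

Let $G$ be the closure of $\{e^{sB}:s\in\mathbb R\}$. A \emph{pulse sequence} is a finite product of elements of $G$ and of matrices $e^{tA}$ with $t\ge0$. Its \emph{duration} is the sum of these $t$.

\begin{lemma}\label{LEM_pulses}
If any unit vector can be mapped to any other by a pulse sequence of duration at most $T$, then $\tss\le T$.
\end{lemma}

\begin{proof}
Since $e^{t(A+sB/t)}\to e^{sB}$ as $t\downarrow0$, the set reachable from any $\psi$ in time at most $T+\epsilon$ is dense. Approximate and exact controllability on the sphere are equivalent for finite-dimensional quantum systems \cite{BGRS}, so the Lie rank condition holds. By Krener's theorem \cite{Krener}, the set of states that can be steered to a given $\varphi$ in time at most $\epsilon$ then has nonempty interior. The two sets meet, so $\tss\le T+2\epsilon$ for all $\epsilon>0$.
\end{proof}

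\begin{lemma}\label{LEM_eigenvector}
If $\chi$ is a unit eigenvector of $B$, then $\tss\ge1/\|A\chi\|$.
\end{lemma}

\begin{proof}
If $B\chi=i\omega\chi$, the derivative of $e^{-i\omega\int_0^tu}\langle\chi,\psi(t)\rangle$ has modulus at most $\|A\chi\|$. Apply this to a transfer from $\chi$ to an orthogonal state.
\end{proof}

\begin{lemma}\label{LEM_choice}
Under Assumption \ref{ASS_control}, there are $g_i=Pg_i^0P^\dagger\in G$, $1\le i\le k$, with $g_i^0$ depending only on $D$, such that $(\tr g_i^\dagger g_j)_{i,j}\ge\gamma I$, where $\gamma=(\delta/k)^{k-1}$.
\end{lemma}

\begin{proof}
Take $P=I$. Let $p_b$ be the relative multiplicities of the eigenvalues of $D$. The group $G$ acts on the eigenspaces by distinct characters $\chi_b$, which are orthonormal. By the Cauchy--Binet formula,
\[
\det(\tr g_i^\dagger g_j)=\sum_{\#S=k}\ \prod_{b\in S}p_b\;\big|\det(\chi_b(g_i))_{b\in S,\,i\le k}\big|^2 .
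\]
For independent uniform $g_i\in G$, the mean is $k!\sum_S\prod_{b\in S}p_b$. This is the probability that $k$ independent draws from $(p_b)$ are distinct, which is at least $\delta^{k-1}$. Choose the $g_i$ so that the determinant is at least $\delta^{k-1}$. All eigenvalues of the Gram matrix are at most $k$, and the claim follows.
\end{proof}

We fix these $g_i$ and put $A_i=g_iAg_i^\dagger$ and $\mathbf A=(A_1,\dots,A_k)$. For $t\ge0$, $e^{tA_i}$ is a pulse sequence of duration $t$.

\subsection{Moment estimates}

For a bounded random matrix $E$, define the norm $\|E\|_*=\sup_{\|x\|=1}(\E\|Ex\|^2)^{1/2}$.

\begin{lemma}\label{LEM_product}
Let $M_i=U_i+E_i$, where the $U_i$ are deterministic with $\|U_i\|\le b$, and the $E_i$ are independent and centered with $\|E_i\|_*\le\sigma$. Then $M_n\cdots M_1-U_n\cdots U_1$ is centered and
\[
\|M_n\cdots M_1-U_n\cdots U_1\|_*^2\le n\sigma^2(b^2+\sigma^2)^{n-1}.
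\]
\end{lemma}

\begin{proof}
The difference $R_n$ satisfies $R_nx=U_nR_{n-1}x+E_nM_{n-1}\cdots M_1x$. The two terms are orthogonal in $L^2$, and $\E\|M_iy\|^2\le(b^2+\sigma^2)\|y\|^2$ for fixed $y$. Conclude by induction.
\end{proof}

\begin{lemma}\label{LEM_Haar}
Let $\psi,\varphi$ be unit vectors with $h=\|\psi-\varphi\|\le3/2$, and let $V$ be Haar distributed. Put $x=V\psi$, $y=V\varphi$ and $\xi(Z)=\re\langle y,Zx\rangle$. For $Z\in\mathfrak{su}(d)$ and any matrix $Y$, with absolute constants,
\[
\E\,\xi(Z)^2\ge\frac{c\,h^2\|Z\|_2^2}{d},\qquad
\E\,\xi(Z)^4\le\frac{Ch^4\|Z\|_2^4}{d^2},\qquad
\E|\langle x,Yx\rangle-\tr Y|^2\le\frac{C\|Y\|_2^2}{d}.
\]
\end{lemma}

\begin{proof}
Write $\varphi=(b_0+ib_1)\psi+b_2\chi$, with real $b_i$ and a unit vector $\chi\perp\psi$. Then $b_0\ge-1/8$, so $b_1^2+b_2^2=(1+b_0)h^2/2$ lies in $[7h^2/16,h^2]$. We have $\xi(Z)=\Tr(ZVMV^\dagger)$, where $M$ is the traceless part of $(\psi\varphi^\dagger-\varphi\psi^\dagger)/2$ and $\Tr M^\dagger M=(1-1/d)b_1^2+b_2^2/2$. Irreducibility of the adjoint representation gives $\E\,\xi(Z)^2=d\|Z\|_2^2\Tr(M^\dagger M)/(d^2-1)$, which proves the first bound.

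The mean of $(xx^\dagger)^{\otimes n}$ is the sum of the $n!$ permutation operators divided by $d(d+1)\cdots(d+n-1)$. This gives the third bound, as well as $\E|\langle x,Zx\rangle|^4\le9\|Z\|_2^4/d^2$ and $\E\|Zx\|^4\le2\|Z\|_2^4$. Given $x$, the vector $V\chi$ is uniform on the sphere of $x^\perp$, so $\E|\langle V\chi,Zx\rangle|^4\le4\|Z\|_2^4/(d^2-d)$. The second bound follows from $|\xi(Z)|\le h|\langle x,Zx\rangle|+h|\langle V\chi,Zx\rangle|$.
\end{proof}

\section{Asymptotic freeness and mixing}\label{SEC_random}

Assumptions \ref{ASS_drift} and \ref{ASS_control} are in force in this section.

\subsection{Independence of the words}

\begin{proposition}\label{PRO_free}
Let $2\le m\le2\sqrt{\ln d}$. With probability $1-o(1)$, every homogeneous $f\in\mathcal T$ of degree $m$ satisfies
\[
|f|\le L\,\|f(\mathbf A)\|_2,\qquad L=m^{Cm}=d^{o(1)} .
\]
\end{proposition}

\begin{proof}
\emph{The free model.} We first work in the free product of two copies of $(M_d(\mathbb C),\tr)$ \cite{NS}. We place $H=-iA$ in the first copy and the $g_i^0$ in the second.

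Let $\pi_n$, $1\le n\le m$, be the monic orthogonal polynomials of the spectral distribution of $H$, and put $\epsilon_1=(2K_0m)^{-1/\beta}$. Intervals of length $\epsilon_1$ centered at the roots of $\pi_n$ contain at most half of the eigenvalues in total. Hence $\|\pi_n(H)\|_2\ge(\epsilon_1/4)^n$.

Call a product $b_0\pi_{n_1}(H)b_1\cdots\pi_{n_r}(H)b_r$ \emph{reduced} if the $b_i$ lie in the second copy, $b_1,\dots,b_{r-1}$ are traceless, and all $n_i\ge1$. By freeness, two reduced products are orthogonal unless they have the same $(n_1,\dots,n_r)$. In that case their inner product is $\prod_i\|\pi_{n_i}(H)\|_2^2\prod_i\tr(b_i^\dagger b_i')$. By induction, a product with fewer than $m$ factors $H$ is a combination of reduced products with $\sum n_i<m$.

Let $\Psi(b_0\otimes\cdots\otimes b_m)=b_0Hb_1\cdots Hb_m$. Split each inner tensor factor into scalar and traceless matrices. This gives an orthogonal decomposition indexed by the compositions $m=n_1+\dots+n_r$. On each summand, $\Psi$ equals the corresponding reduced product plus terms with fewer factors $H$. Projecting orthogonally to the latter gives $\|\Psi X\|_2\ge(\epsilon_1/4)^m\|X\|_2$ for every tensor $X$.

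Up to a factor $i^m$, the free counterpart of $f(\mathbf A)$ is $\Psi X$, with
\[
X=\sum_wf_w\;g^0_{w_1}\otimes g_{w_1}^{0\dagger}g^0_{w_2}\otimes\cdots\otimes g_{w_m}^{0\dagger}.
\]
Lemma \ref{LEM_choice} gives $\|\sum_ig_i^0\otimes X_i\|_2^2\ge\gamma\sum_i\|X_i\|_2^2$. Apply this $m$ times, each time removing the unitary $g_i^{0\dagger}$ from the next factor. We get $\|X\|_2^2\ge\gamma^m\sum_wf_w^2\ge(\gamma/k)^m|f|^2$. The proposition therefore holds in the free model.

\emph{Comparison.} Let $a_i,b_i$ be deterministic contractions, with $2p\le d$. We claim that $\tr(a_1Pb_1P^\dagger\cdots a_pPb_pP^\dagger)$ differs from its free value by at most $(Cp)^{Cp}/d$ in $L^2$.

Suppose first that all letters are traceless, so that the free value is $0$. The Weingarten formula \cite{CS} writes $\E|\Tr(\cdots)|^2$ as a sum of $(2p)!^2$ terms. Each is a Weingarten coefficient times traces of products of the $a_i,a_i^\dagger$ and traces of products of the $b_i,b_i^\dagger$, every letter being used once. A nonzero term has at most $p$ traces of each kind. A Weingarten coefficient is the mean of a product of $4p$ entries of $P$ and $\overline P$, so its modulus is at most $\E|P_{11}|^{4p}\le(2p)!\,d^{-2p}$. Hence $\E|\Tr(\cdots)|^2\le(2p)!^3$.

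In general, split a letter that is not traceless into its traceless part and a scalar; in the scalar term, its two cyclic neighbours merge. In both terms, the length plus the number of non-traceless letters decreases. After at most $4p$ rounds, only traceless alternating words and single letters remain, and single letters carry no error. Each round costs a factor at most $3$ in norm. This proves the claim.

The $k^{2m}$ inner products of words of degree $m$ in $\mathbf A$ have this form, with $p=2m$. By Chebyshev's inequality, with probability $1-o(1)$ they are all within $d^{-1/2}$ of their free values. Then $\|f(\mathbf A)\|_2^2$ is within $d^{-1/2}|f|^2$ of its free value, which is at least $m^{-Cm}|f|^2$.
\end{proof}

\subsection{Mixing in polylogarithmic time}

Let $\rho(U)=U^{\otimes4}\otimes\overline U^{\otimes4}$. Its Haar average $\Pi$ is the orthogonal projection onto the invariant vectors.

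\begin{proposition}\label{PRO_design}
With probability $1-o(1)$ over $P$, there is a random pulse sequence $V$ of duration at most $(\ln d)^C$ such that $\|\E_V\rho(V)-\Pi\|\le d^{-20}$.
\end{proposition}

We use the following inequality of Huang and Tropp \cite[Theorem 1.1]{HT}. Let $f$ be a smooth map from a compact submanifold of Euclidean space, with Ricci curvature at least $\varkappa>0$, to the Hermitian $n\times n$ matrices. Under the uniform measure,
\begin{equation}\label{EQ_HT}
\mathbb P(\|f-\E f\|\ge t)\le2n\,e^{-\varkappa t^2/(2v)},\qquad v=\sup\Big\|\sum_i(\partial_if)^2\Big\|,
\end{equation}
where the derivatives are taken along an orthonormal frame. For $SU(d)$ with the metric $\Tr X^\dagger X$, one has $\varkappa=d/2$.

\begin{proof}
We may take $P\in SU(d)$. Let $g=g_1^\dagger g_2$, so that $|\tr g|\le1-\gamma$. Let $t,t'$ be independent and uniform on $[0,T_0]$, and put
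\[
M=\E_t\,\rho(e^{tA}),\qquad F(P)=\E_{t,t'}\,\rho(e^{t'A}ge^{tA})=M\rho(g)M .
\]
We show that $\|F-\Pi\|\le1-\gamma/2$ with probability $1-o(1)$, for some $T_0=(\ln d)^C$. Since $F^n-\Pi=(F-\Pi)^n$, a product of $O(\ln d)$ independent copies of $e^{t'A}ge^{tA}$ then gives $V$.

\emph{The mean.} By Schur's lemma, $\E_P\rho(g)$ is a scalar on each irreducible component. The scalar can be computed on any unit vector of any realization of that component. A nontrivial component has highest weight $(\kappa_1,\dots,\kappa_4,0,\dots,0,-\kappa_4',\dots,-\kappa_1')$, where $\kappa,\kappa'$ are partitions of some $r\in\{1,\dots,4\}$. It is realized in $U^{\otimes r}\otimes\overline U^{\otimes r}$ with a highest weight vector that involves only the first four and the last four basis vectors. The scalar is therefore bounded by the mean norm of the corresponding $8\times8$ block of $g$. The entries of $g-(\tr g)I$ have second moments $O(1/d)$, so $\|\E_PF-\Pi\|\le1-\gamma+O(d^{-1/2})$.

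\emph{The fluctuations.} The matrix $Y=MM^\dagger=M^\dagger M$ is diagonal. Its entries are at most $\min(1,4/(T_0\omega)^2)$, where $\omega=\lambda_{j_1}+\dots+\lambda_{j_4}-\lambda_{j_5}-\dots-\lambda_{j_8}$. When seven indices are fixed, Assumption \ref{ASS_drift} leaves at most $2K_0T_0^{-\beta/2}d$ values of the last one with $|\omega|\le T_0^{-1/2}$. The partial trace over any tensor factor $l$ thus satisfies
\[
\|\Tr_lY\|\le\big(2K_0T_0^{-\beta/2}+4/T_0\big)d\le d/\ln^2d
\]
for a suitable $T_0=(\ln d)^C$.

Let $X$ run over an orthonormal basis of $\mathfrak{su}(d)$. Write $\dot\rho(X)=\sum_{l=1}^8X^{(l)}$ for the derived representation and put $\mathcal C(Y)=\sum_X\dot\rho(X)Y\dot\rho(X)^\dagger$. The map $\mathcal C$ commutes with conjugation by $\rho(g)$. By the Cauchy--Schwarz inequality, and after completing the basis to one of $\mathfrak u(d)$,
\[
\mathcal C(Y)\le8\sum_l\sum_XX^{(l)}YX^{(l)\dagger}\le8\sum_lI_l\otimes\Tr_lY\le\frac{64\,d}{\ln^2d}\,I .
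\]
Along $P\mapsto e^{sX}P$ we have $\partial_XF=M[\dot\rho(X),\rho(g)]M$. Hence $\|\sum_X\partial_XF(\partial_XF)^\dagger\|\le4\|\mathcal C(Y)\|$, and the same bound holds with the factors exchanged. Applying \eqref{EQ_HT} to $\left(\begin{smallmatrix}0&F\\F^\dagger&0\end{smallmatrix}\right)$ gives $\mathbb P(\|F-\E F\|\ge\gamma/4)\le4d^8e^{-c\ln^2d}=o(1)$.
\end{proof}

\section{Synthesis of Lie brackets in forward time}\label{SEC_brackets}

This section is deterministic. For a word $w=x_{i_1}\cdots x_{i_n}$ with $n\ge2$, put $[\mathbf A]_w=\ad A_{i_1}\cdots\ad A_{i_{n-1}}A_{i_n}$. This matrix lies in $\mathfrak{su}(d)$ and has norm at most $2^n$.

\begin{proposition}\label{PRO_brackets}
Fix $\eta\in(0,1)$, let $m\ge m_0(k,\eta)$, and put $\epsilon_m=k^{-(1+\eta)m^2/2}$. There are $r\in[e^{-Cm},1]$ and a family $W(\theta)$, $|\theta|\le r$, of products of matrices $e^{tA_i}$ with $t\ge0$ and total duration at most $1$, with the following properties.
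\begin{enumerate}
\item Each coordinate of $\theta$ enters one of the times $t$ affinely, with a coefficient in $[0,1]$.
\item For every homogeneous Lie polynomial $z\in\mathcal T$ of degree $m$ with $|z|\le\epsilon_m$, there is a $C^1$ path $\theta(\alpha)$, $0\le\alpha\le1$, with $\theta(0)=0$ and $|\theta(\alpha)|\le r|z|/\epsilon_m$, along which
\[
\frac{dW}{d\alpha}W^{-1}=z(\mathbf A)+\sum_{\deg w\ge2}b_w(\alpha)[\mathbf A]_w,\qquad
\sum_w(4k)^{\deg w}|b_w(\alpha)|\le e^{-cm^2}|z| .
\]
\end{enumerate}
The constants $c,C>0$ depend only on $k$ and $\eta$.
\end{proposition}

Varying one time in a product of exponentials gives a generator conjugated by the preceding factors. We therefore build a product whose prefixes span $\mathcal T_{\le n}$ with controlled coefficients, and continue to do so after a perturbation.

\subsection{A recursive reference trajectory}

A \emph{positive product} is an element $e^{t_1x_{i_1}}\cdots e^{t_nx_{i_n}}$ of $\mathcal T$ with all $t_j\ge0$. Its \emph{length} is $\sum t_j$, and its norm is at most $\exp\sum t_j$. Let $\Delta_h$ be the substitution $x_i\mapsto hx_i$. Fix an integer $s\ge1$ and put
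\[
K=\dim\mathcal T_{\le s}=1+k+\dots+k^s,\qquad\Theta=2K\in[6,4k^s].
\]
In this subsection, constants depend only on $k$ and $s$.

\begin{lemma}\label{LEM_connectors}
There are $\epsilon_0\in(0,1]$ and $C_0$ with the following property. For every positive product $R$ of length at most $\epsilon_0$, there are positive products $c_1,\dots,c_K$ of length at most $\epsilon_0$ such that, with $F_\kappa=\Delta_{1/\Theta}(c_1Rc_2R\cdots c_\kappa)$, every word $v$ of degree at most $s$ admits real coefficients $a_\kappa(v)$ satisfying
\[
\sum_{\kappa=1}^K|a_\kappa(v)|\le C_0,\qquad\Big|\sum_{\kappa=1}^Ka_\kappa(v)F_\kappa-v\Big|\le\frac17 .
\]
\end{lemma}

\begin{proof}
First allow lengths up to $1$, and compute modulo $\mathcal T_{>s}$. Positive products of length at most $1$ span the quotient, as one sees by differentiating in $t_1,\dots,t_n$ at $0$. Fix a finite spanning set $\mathcal S$ of them. Multiplication by an element with constant term $1$ is invertible in the quotient. So, for any $R$ with constant term $1$, we can choose $c_1,\dots,c_K\in\mathcal S$ one after the other so that the $F_\kappa$ are linearly independent.

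The maximum of $|\det(F_1,\dots,F_K)|$ over these finitely many choices is thus a positive continuous function of $R$. It is bounded below on the compact set where $|R|\le e$. Consequently there is $C$ such that, for each positive product $R$ of length at most $1$ and a suitable choice,
\[
\sum_\kappa a_\kappa(v)F_\kappa=v+f_v,\qquad\sum_\kappa|a_\kappa(v)|\le C,\qquad f_v\in\mathcal T_{>s}.
\]
Each $F_\kappa$ has length at most $1$, so $|f_v|\le eC$.

If $R$ has length at most $\epsilon_0$, use this identity for $\Delta_{1/\epsilon_0}R$, apply $\Delta_{\epsilon_0}$, and divide by $\epsilon_0^{\deg v}$. The remainder has norm at most $eC\epsilon_0$, which is at most $1/7$ for small $\epsilon_0$.
\end{proof}

Define $S_0(t)=e^{t_1x_1}\cdots e^{t_kx_k}$ and
\[
S_{j+1}(t^1,\dots,t^K)=\Delta_{1/\Theta}\big(c_1S_j(t^1)\,c_2S_j(t^2)\cdots c_KS_j(t^K)\big),
\]
where the $c_\kappa$ are given by Lemma \ref{LEM_connectors} for $R=S_j(0)$. Since $\Theta=2K$, the length of $S_j(0)$ stays at most $\epsilon_0$. The parameters of $S_j$ are $t_{\nu,i}\ge0$, with $\nu\in\{1,\dots,K\}^j$ and $1\le i\le k$. Each occurs in a single factor $\exp(\Theta^{-j}t_{\nu,i}x_i)$. Let $\Sigma_{\nu,i}(t)$ be the part of $S_j(t)$ to the left of that factor.

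\begin{lemma}\label{LEM_prefixes}
There is $C_1\ge1$ with the following property. Let $j\ge0$ and $1\le i\le k$. For $t\ge0$ with $|t|\le\frac12C_1^{-j}$, there are linear maps $\mu_t:\mathcal T_{\le js}\to\mathbb R^{K^j}$ and $E_t:\mathcal T_{\le js}\to\mathcal T_{>js}$, continuous in $t$, such that
\[
\sum_\nu\mu_t(f)_\nu\,\Sigma_{\nu,i}(t)=f+E_tf .
\]
In the operator norms induced by $|\cdot|$, they satisfy
\[
\|\mu_t\|\le C_1^j\,\Theta^{sj(j-1)/2},\qquad\|E_t\|\le1,\qquad\|E_t-E_0\|\le2C_1^j|t| .
\]
\end{lemma}

\begin{proof}
For $j=0$, take $\mu_t(1)=1$. The only prefix differs from $1$ by at most $e^{|t|}-1\le2|t|$.

Assume the result for $j$. Split each word $w$ of degree at most $(j+1)s$, once and for all, as $w=vw'$ with $\deg v\le s$ and $\deg w'\le js$. Define a linear map by
\[
\tilde\mu_t(w)_{(\kappa,\nu)}=a_\kappa(v)\,\Theta^{\deg w'}\mu_{t^\kappa}(w')_\nu .
\]
Put $F_\kappa(t)=\Delta_{1/\Theta}(c_1S_j(t^1)\cdots c_\kappa)$. The new prefixes are $\Sigma_{(\kappa,\nu),i}(t)=F_\kappa(t)\,\Delta_{1/\Theta}\Sigma_{\nu,i}(t^\kappa)$, so
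\[
\sum_{\kappa,\nu}\tilde\mu_t(w)_{(\kappa,\nu)}\Sigma_{(\kappa,\nu),i}(t)
=\sum_\kappa a_\kappa(v)F_\kappa(t)\Big(w'+\Theta^{\deg w'}\Delta_{1/\Theta}E_{t^\kappa}w'\Big)=:w+N_tw .
\]
Since $E_{t^\kappa}w'\in\mathcal T_{>js}$, the second term in the parentheses has norm at most $1/\Theta\le1/6$. At $t=0$ it does not depend on $\kappa$. The sum then factorizes, and Lemma \ref{LEM_connectors} gives $\|N_0\|\le\frac87\cdot\frac76-1=\frac13$.

We have $|F_\kappa(t)|\le e^2$ and $|F_\kappa(t)-F_\kappa(0)|\le e^2|t|$. With the induction hypothesis, this gives $\|N_t-N_0\|\le C_2C_1^j|t|$, where $C_2$ depends only on $C_0$. Choose $C_1\ge\max(1,3C_2,2C_0)$. Then $\|N_t\|\le1/2$ for $|t|\le\frac12C_1^{-j-1}$.

Let $\pr$ be the projection onto $\mathcal T_{\le(j+1)s}$, and set
\[
\mu_t'=\tilde\mu_t(I+\pr N_t)^{-1},\qquad E_t'=(I-\pr)N_t(I+\pr N_t)^{-1}.
\]
These maps satisfy the required identity at level $j+1$. The inverse has norm at most $2$. Therefore $\|E_t'\|\le1$, $\|E_t'-E_0'\|\le4\|N_t-N_0\|\le2C_1^{j+1}|t|$, and $\|\mu_t'\|\le2C_0\Theta^{js}\max_\kappa\|\mu_{t^\kappa}\|$.
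\end{proof}

\subsection{Following a prescribed bracket}

\begin{proof}[Proof of Proposition \ref{PRO_brackets}]
Let $\eta_1>0$ be small in terms of $\eta$. Choose $s$ with $\Theta^{1/s}\le k^{1+\eta_1}$, and put
\[
J=\lceil(1+\eta_1)m/s\rceil,\qquad h=e^{-\eta_1m},\qquad r=\frac{C_1^{-J}}{4kK^J}.
\]
Let $t^*$ have all its coordinates equal to $r$. For $|\theta|\le r$, Lemma \ref{LEM_prefixes} applies at level $J$ to $t=t^*+\theta$. Let $W(\theta)$ be $S_J(t)$ evaluated at $x_i=hA_i$. Its duration is at most $2h\le1$, and property 1 holds. Since conjugation by $e^X$ is $e^{\ad X}$,
\[
\frac{\partial W}{\partial\theta_{\nu,i}}W^{-1}=h\,\Theta^{-J}\,\Sigma_{\nu,i}(t)(h\ad\mathbf A)\,A_i .
\]

The Dynkin--Specht--Wever theorem \cite{Reu} gives $z(\mathbf A)=\frac1m\sum_wz_w[\mathbf A]_w$. Thus $z(\mathbf A)=\sum_if_i(\ad\mathbf A)A_i$, where the $f_i$ are homogeneous of degree $m-1$ and $\sum_i|f_i|\le|z|$. Let $\mu^i_t,E^i_t$ be the maps of Lemma \ref{LEM_prefixes} for the index $i$, and consider
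\[
\frac{d\theta_{\nu,i}}{d\alpha}=\Theta^Jh^{-m}\mu^i_{t^*+\theta}(f_i)_\nu,\qquad\theta(0)=0 .
\]
The right-hand side is continuous in $\theta$. Its $\ell^1$ norm is at most
\[
(\Theta C_1)^Jh^{-m}\Theta^{sJ^2/2}|z|\le\exp\Big(\tfrac12(1+\eta_1)^3m^2\ln k+\eta_1m^2+O(m)\Big)|z|\le\frac{r|z|}{\epsilon_m}
\]
for small $\eta_1$ and large $m$. By Peano's theorem there is a solution on $[0,1]$, with $|\theta|\le r|z|/\epsilon_m\le r$. Along it,
\[
\frac{dW}{d\alpha}W^{-1}=z(\mathbf A)+h^{1-m}\sum_i(E^i_tf_i)(h\ad\mathbf A)\,A_i .
\]
We have $E^i_tf_i\in\mathcal T_{>Js}$, $\|E_t^i\|\le1$ and $4kh\le1$. The coefficients of the remainder therefore satisfy
\[
\sum_w(4k)^{\deg w}|b_w|\le h^{-m}(4kh)^{Js}|z|\le(4k)^{Js}e^{-\eta_1^2m^2}|z|\le e^{-\eta_1^2m^2/2}|z| .\qedhere
\]
\end{proof}

\section{Time estimates}\label{SEC_time}

\subsection{Lower bound for few control eigenvalues}

Here all constants are absolute. Write $B=i\sum_{b=1}^k\omega_b\Pi_b$ with spectral projections $\Pi_b$, some of which may be zero. For $\zeta\in\mathbb C^k$, put $g_\zeta=\sum_b\zeta_b\Pi_b$ and $A_\zeta=g_\zeta^\dagger Ag_\zeta$. For a control $u$, set $\zeta_b(t)=e^{i\omega_b\int_0^tu}$. Then
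\[
\psi(t)=g_{\zeta(t)}U(t)\psi(0),\qquad\dot U=A_{\zeta(t)}U,\qquad U(0)=I .
\]
After the control ends we put $\zeta=0$, which freezes $U$.

Let $p=\lceil\ln d\rceil$, let $\ell_0>0$, and put $\ell_j=k^j\ell_0$. A \emph{window of level $j$} is a time interval of length $\ell_j$. For a window $\mathcal I$ of level $0$, define the truncated Dyson series
\[
U_{\mathcal I}(z)=\sum_{n=0}^pz^n\int_{t_1<\dots<t_n\text{ in }\mathcal I}A_{\zeta(t_n)}\cdots A_{\zeta(t_1)}\,dt,\qquad z\in\mathbb C .
\]
For a window of level $j\ge1$, let $U_{\mathcal I}$ be the time-ordered product over its $k$ consecutive subwindows of level $j-1$. Then $\|U_{\mathcal I}(z)\|\le e^{|z|\ell_j}$, and the coefficient of $z^n$ lies in
\[
\mathcal W_n=\mathrm{span}_{\mathbb C}\{\Pi_{b_0}A\Pi_{b_1}\cdots A\Pi_{b_n}\},\qquad\dim_{\mathbb R}\mathcal W_n\le2k^{n+1}.
\]

\begin{lemma}[Multiscale description of a control]\label{LEM_compression}
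For each $j\ge0$ there is a matrix polynomial $\Phi_j(y;z)$, independent of the control, in $z$ and at most $2k^{j+1}(p^2+j)$ real variables $y$, of degree at most $2pk^j$ in $y$, with the following property. For every control and every window $\mathcal I$ of level $j$, there is a bounded random vector $Y$ such that $E(z)=\Phi_j(Y;z)-U_{\mathcal I}(z)$ is centered, is divisible by $z^{j+1}$, and satisfies
\begin{equation}\label{EQ_compression}
\|E(z)\|_*^2\le\tfrac14\,8^j\,k^{-j^2}\,(4|z|\ell_j)^{2j+2}\qquad\text{for }|z|\ell_j\le\tfrac18 .
\end{equation}
\end{lemma}

\begin{proof}
For $j=0$, take
\[
\Phi_0=I+\sum_{n=1}^p\frac{(z\ell_0)^n}{n!}A_{\zeta^{n,n}}\cdots A_{\zeta^{n,1}},
\]
whose variables are the real and imaginary parts of the $\zeta^{n,i}\in\mathbb C^k$. For each $n$, sample $n$ independent uniform times in $\mathcal I$, sort them, and let $\zeta^{n,i}$ be the value of $\zeta$ at the $i$-th one. The mean of $\Phi_0$ is $U_{\mathcal I}$, and $\|E(z)\|_*\le e^{|z|\ell_0}-1\le2|z|\ell_0$.

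For $j\ge1$, multiply $k$ copies of $\Phi_{j-1}$ with separate variables, sampled independently on the $k$ subwindows. The error $\tilde E(z)$ of this product is centered and divisible by $z^j$. On the circle $|z|=1/(4\ell_j)$ we have $|z|\ell_{j-1}=1/(4k)\le1/8$. By \eqref{EQ_compression}, each factor then has error at most $\sigma$, where
\[
k\sigma^2=\tfrac14\,8^{j-1}k^{-j^2}\le\tfrac18 .
\]
Lemma \ref{LEM_product} with $b=e^{1/(4k)}$ gives $\|\tilde E(z)\|_*^2\le k\sigma^2e^{1/2+1/8}\le2k\sigma^2$ on this circle.

Define $\Phi_j$ by replacing the coefficient of $z^j$ in the product with a free element of $\mathcal W_j$. This adds at most $2k^{j+1}$ variables. Give them the values that produce the coefficient of $z^j$ in $U_{\mathcal I}$. The new error is $\tilde E$ with its term of degree $j$ removed. Cauchy's estimates for the norm $\|\cdot\|_*$ give, for $|z|\ell_j\le1/8$,
\[
\|E(z)\|_*\le\sqrt{2k\sigma^2}\sum_{n>j}(4|z|\ell_j)^n\le\sqrt{8k\sigma^2}\,(4|z|\ell_j)^{j+1},
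\]
which is \eqref{EQ_compression}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THE_lower}]
The bound on $Q$ follows by taking $m=\lceil\sqrt{\ln d/\ln k}\,\rceil$. From now on, let $m$ attain the minimum. If $m\ge2$, comparison with $m-1$ gives $d/k\ge k^{m(m-1)}$, and this also holds for $m=1$. Hence $k^m\le Q\le\sqrt{kd}\le d$.

Put $q=100Q$ and $T=2\tss$. Every transfer can be made in time at most $T$, and $T\ge2$ by Lemma \ref{LEM_eigenvector}. We may assume $T\le d/q$, since otherwise the theorem holds. Take $\ell_0=k/q$, so that $\ell:=\ell_{m-1}=k^m/q\le1/100$. Cover $[0,T]$ by $n$ consecutive windows of level $m-1$, where
\[
n\le2T/\ell\le2d/k^m .
\]

\emph{Approximation.} These windows contain at most $d$ windows of level $0$. On each, $U_{\mathcal I}(1)$ is within $\ell_0^{p+1}\le d^{-4}/100$ of the true unitary propagator. The total truncation error is therefore at most $0.01$. By \eqref{EQ_compression} at $z=1$, the sampling error on each window of level $m-1$ is at most $\sigma$, where
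\[
n\sigma^2\le128^m\,d\,k^{-m-(m-1)^2}\ell^{2m}=\frac{128^m\,d\,k^{m^2+m-1}}{q^{2m}}=\Big(\frac{128}{10^4}\Big)^m .
\]
Apply Lemma \ref{LEM_product} with $b=(1+d^{-4}/100)^{k^{m-1}}$, for which $b^{2n}\le1.01$. The product of $n$ independent samples $\Phi_{m-1}(Y;1)$ is then within $1/4$ of the final propagator $U$ in the norm $\|\cdot\|_*$.

Fix the initial state $\psi_0$. It follows that every unit vector is within $1/4$ of a value of the polynomial map
\[
(\zeta,y_1,\dots,y_n)\longmapsto g_\zeta\,\Phi_{m-1}(y_n;1)\cdots\Phi_{m-1}(y_1;1)\,\psi_0 .
\]
This map has degree at most $2pd+1$. Since $m\le\log_2d$, its number of real variables is
\[
N\le2k+2nk^m(p^2+m)\le CTq\ln^2d .
\]

\emph{Counting.} Take targets in $\{\pm d^{-1/2}\}^d$. If a vector is within $1/4$ of such a target, the real parts of its coordinates have the signs of the target in at least $3d/4$ places. By Hoeffding's inequality, one sign pattern serves at most $2^de^{-d/8}$ targets. So the real parts of the $d$ coordinates of our map realize at least $e^{d/8}$ sign patterns.

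By Warren's theorem \cite{Warren,Alon}, $d$ real polynomials of degree at most $\nu$ in $N\le d$ variables realize at most $(8e\nu d/N)^N$ patterns in $\{-,0,+\}^d$. Hence $N\ge cd/\ln d$, which is also true if $N>d$. Therefore $T\ge c'd/(Q\ln^3d)$.
\end{proof}

\subsection{Upper bound for isotropic control operators}

We may assume $\epsilon<1$. Put $\eta=\epsilon/2$ and
\[
m=\big\lfloor(1-\eta)\sqrt{\ln d/\ln k}\big\rfloor,\qquad\text{so that}\quad\epsilon_m\ge d^{-(1-\eta)/2}.
\]
Fix a $P$ for which Propositions \ref{PRO_free} and \ref{PRO_design} hold. From now on, probabilities refer to auxiliary randomness only. Let $V$ be given by Proposition \ref{PRO_design}, and $W$, $r$ by Proposition \ref{PRO_brackets}.

Let $\mathcal Z\subset\mathfrak{su}(d)$ be the real space of the $z(\mathbf A)$, where $z$ is a homogeneous Lie polynomial of degree $m$. By Proposition \ref{PRO_free} and Witt's formula \cite{Reu}, its dimension $q$ satisfies $k^m/(2m)\le q\le k^m=d^{o(1)}$. Moreover,
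\begin{equation}\label{EQ_norms}
\|Z\|\le|z|\le L\|Z\|_2\qquad\text{for }Z=z(\mathbf A)\in\mathcal Z .
\end{equation}

\subsubsection{Approximate steering}

\begin{lemma}\label{LEM_step}
There is an absolute $c_0>0$ such that the following holds for large $d$. Let $\psi,\varphi$ be unit vectors with $h=\|\psi-\varphi\|\le3/2$. With probability at least $c_0$, there is $\theta$ with $|\theta|\le rh/2$ and
\[
\|W(\theta)V\psi-W(0)V\varphi\|^2\le(1-c_0q/d)\,h^2 .
\]
\end{lemma}

\begin{proof}
Put $V'=W(0)V$, $x=V'\psi$ and $y=V'\varphi$. For skew-Hermitian $Z$, let $\xi(Z)=\re\langle y,Zx\rangle=\re\langle y-x,Zx\rangle$. A product of at most four factors $\langle V'u,YV'v\rangle$ is a matrix coefficient of $\rho(V')$. Its mean therefore differs from the Haar value by at most $d^{-18}\prod\|Y\|_2\|u\|\|v\|$. So Lemma \ref{LEM_Haar} holds for $V'$, with other absolute constants.

Let $Z_1,\dots,Z_q$ be an orthonormal basis of $\mathcal Z$ for $\|\cdot\|_2$, and put $\Gamma=\sum_j\xi(Z_j)^2$. With probability bounded below by an absolute constant, the following hold together:
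\begin{itemize}
\item[(i)] $c\,h^2q/d\le\Gamma\le Ch^2q/d$;
\item[(ii)] $\Xi:=\sum_{\deg w\ge2}(4k)^{-\deg w}|\xi([\mathbf A]_w)|\le Ch/\sqrt d$;
\item[(iii)] $\|Zx\|\le\frac32\|Z\|_2$ and $\|Zy\|\le\frac32\|Z\|_2$ for all $Z\in\mathcal Z$.
\end{itemize}
Indeed, $\E\Gamma\ge c'h^2q/d$ and $\E\Gamma^2\le C'h^4q^2/d^2$, so the Paley--Zygmund inequality gives the lower bound in (i) with probability bounded below. By Markov's inequality, the upper bound in (i) and (ii) fail with arbitrarily small probability when $C$ is large. For (iii), the matrix $(\re\langle Z_jx,Z_{j'}x\rangle)_{j,j'}-I$ has mean squared Frobenius norm at most $C'q^2L^2/d=o(1)$, by \eqref{EQ_norms} and the third bound of Lemma \ref{LEM_Haar}. The same holds for $y$.

On this event take $Z=\frac18\sum_j\xi(Z_j)Z_j=z(\mathbf A)$. Then $\xi(Z)=\Gamma/8$, $\|Z\|_2=\sqrt\Gamma/8$, and
\[
|z|\le L\|Z\|_2\le d^{-1/2+o(1)}h\le\epsilon_mh/2 .
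\]
Follow the path of Proposition \ref{PRO_brackets} and put $Y(\alpha)=W(\theta(\alpha))W(0)^{-1}$. Then $Y'=(Z+R)Y$, where $R=\sum_wb_w[\mathbf A]_w$ is skew-Hermitian. Since $Le^{-cm^2}\to0$,
\[
\|R\|\le Le^{-cm^2}\|Z\|_2\le\tfrac12\|Z\|_2,\qquad|\xi(R)|\le\Xi\,Le^{-cm^2}\|Z\|_2=o(\Gamma).
\]
Thus $\|(Z+R)x\|$ and $\|(Z+R)y\|$ are at most $2\|Z\|_2$. From $(Y^\dagger x)'=-Y^\dagger(Z+R)x$ we get $\|Yx-x\|=\|Y^\dagger x-x\|\le2\|Z\|_2$. Therefore
\[
\frac{d}{d\alpha}\re\langle y,Yx\rangle=\xi(Z)+\xi(R)-\re\langle(Z+R)y,Yx-x\rangle\ge\frac\Gamma8-o(\Gamma)-\frac\Gamma{16}\ge\frac\Gamma{20}.
\]
Integrating gives $\|Y(1)x-y\|^2\le h^2-\Gamma/10$, and (i) concludes the proof.
\end{proof}

Let $N=\lceil22\,d\ln d/(c_0^2q)\rceil$, so that $N\le d$ for large $d$. For independent copies $V_1,\dots,V_N$ of $V$, define the \emph{block}
\[
\mathcal U(\boldsymbol\theta)=W(\theta_N)V_N\cdots W(\theta_1)V_1,\qquad\boldsymbol\theta=(\theta_1,\dots,\theta_N),\quad|\theta_n|\le r .
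\]

\begin{corollary}\label{COR_approx}
Let $\psi,\varphi$ be fixed unit vectors with $h=\|\psi-\varphi\|\le3/2$. With probability at least $1-d^{-2}$, there is $\boldsymbol\theta$ with $|\boldsymbol\theta|\le dh$ and $\|\mathcal U(\boldsymbol\theta)\psi-\mathcal U(0)\varphi\|\le d^{-10}h$.
\end{corollary}

\begin{proof}
Let $h_n$ be the distance between the two trajectories after $n$ steps. Choose $\theta_n$ measurably so as to minimize $h_n$ subject to $|\theta_n|\le rh_{n-1}/2$. The choice $\theta_n=0$ shows that $h_n\le h_{n-1}$. Lemma \ref{LEM_step} then gives $\E h_N^2\le(1-c_0^2q/d)^Nh^2\le d^{-22}h^2$. Apply Markov's inequality.
\end{proof}

\subsubsection{Exact steering}

\begin{lemma}\label{LEM_exact}
Fix a unit vector $\varphi$. With probability at least $1-2/d$, every unit vector $\psi$ with $\|\psi-\varphi\|\le d^{-7}$ satisfies $\mathcal U(\boldsymbol\theta)\psi=\mathcal U(0)\varphi$ for some $\boldsymbol\theta$.
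\end{lemma}

\begin{proof}
Let $F(\boldsymbol\theta)=\mathcal U(\boldsymbol\theta)^{-1}\mathcal U(0)\varphi$. By property 1 of Proposition \ref{PRO_brackets}, its second partial derivatives have norm at most $1$. Hence
\begin{equation}\label{EQ_Taylor}
\|F(\boldsymbol\theta)-\varphi-F'(0)\boldsymbol\theta\|\le|\boldsymbol\theta|^2/2 .
\end{equation}
Let $e_1,\dots,e_{2d-1}$ be a real orthonormal basis of the tangent space to the sphere at $\varphi$. Apply Corollary \ref{COR_approx} to each $\psi_j=\cos(d^{-5})\varphi+\sin(d^{-5})e_j$. With probability at least $1-2/d$, we obtain for all $j$ a vector $\boldsymbol\theta^j$ with $|\boldsymbol\theta^j|\le d^{-4}$ and $\|F(\boldsymbol\theta^j)-\psi_j\|\le d^{-15}$. By \eqref{EQ_Taylor}, $\|d^5F'(0)\boldsymbol\theta^j-e_j\|\le d^{-3}$.

For $y=\sum_jy_je_j$ with $\|y\|\le d^{-6}$, put $\boldsymbol\theta(y)=d^5\sum_jy_j\boldsymbol\theta^j$. Then $|\boldsymbol\theta(y)|\le d^{-4}\le r$, and \eqref{EQ_Taylor} gives $\|F(\boldsymbol\theta(y))-\varphi-y\|\le d^{-7}$. By Brouwer's fixed point theorem, the tangential part of $F(\boldsymbol\theta(y))$ takes every value of norm at most $d^{-7}$. A unit vector near $\varphi$ is determined by its tangential part, so $F$ takes every required value $\psi$.
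\end{proof}

\begin{proof}[Proof of Theorem \ref{THE_upper}]
Two blocks have total duration at most $T=2N(1+(\ln d)^C)$. Fix $\psi$, and let $\mathcal A^+(\psi)$ be the set of its images under pulse sequences of duration at most $T$. This set is $\sigma$-compact and does not depend on the auxiliary randomness.

Draw $\varphi$ uniformly on the sphere, and two blocks $\mathcal U,\mathcal U'$, all independent. With probability $1-o(1)$ we have $\|\psi-\varphi\|\le3/2$. By Corollary \ref{COR_approx} and Lemma \ref{LEM_exact}, with probability $1-o(1)$ the first block brings $\psi$ within $d^{-7}$ of $\mathcal U(0)\varphi$, and the second brings the resulting state exactly to $\mathcal U'(0)\mathcal U(0)\varphi$. This last point is uniformly distributed on the sphere. Hence, for large $d$ and every $\psi$, the set $\mathcal A^+(\psi)$ has normalized measure greater than $1/2$.

The drift $-A$ also satisfies Assumption \ref{ASS_drift}, and its pulse sequences are the inverses of those of $A$. With probability $1-o(1)$, the matrix $P$ is suitable for both drifts. Then, for every target $\psi'$, the set $\mathcal A^-(\psi')$ of states mapped to $\psi'$ by a pulse sequence of duration at most $T$ also has measure greater than $1/2$. The sets $\mathcal A^+(\psi)$ and $\mathcal A^-(\psi')$ meet, and Lemma \ref{LEM_pulses} gives
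\[
\tss\le2T\le d\,k^{-m}(\ln d)^{C'}\le d\,e^{-(1-\epsilon)\sqrt{\ln k\,\ln d}}
\]
for large $d$. All estimates depend on the spectra only through $k,K_0,\beta,\delta$.
\end{proof}

\section{Concluding Discussion}\label{SEC_conclusion}

\paragraph{Summary of the scalings.} Under Assumption \ref{ASS_drift}, for isotropic $B$, fixed $k$, and in units of $1/|\lambda_d|$, the bounds in probability are as follows. Here $\mathcal E_k$ stands for $\exp(-(1+o(1))\sqrt{\ln k\ln d})$, and the lower bound $1$ is Lemma \ref{LEM_eigenvector}.
\begin{center}
\begin{tabular}{lcc}
\toprule
Spectrum of the control operator & lower bound & upper bound\\
\midrule
With a density (bounds of \cite{CM}, up to constants) & $1$ & $d^{3/2}$\\
At least $k$ levels (Assumption \ref{ASS_control}) & $1$ & $d\,\mathcal E_k$\\
Exactly $k$ levels, of multiplicity at least $\delta d$ & $d\,\mathcal E_k$ & $d\,\mathcal E_k$\\
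\bottomrule
\end{tabular}
\end{center}

\paragraph{Origin of the correction.} In unit time, brackets of degree $m$ supply about $k^m$ directions with amplitude about $k^{-m^2/2}$. The descent uses each direction with amplitude about $d^{-1/2}$. The two amplitudes agree when $m^2\ln k=\ln d$, and the time is then about $d/k^m$. Theorem \ref{THE_lower} shows that no other strategy improves the constant in the exponent.

\paragraph{Role of the assumptions.} Neither assumption can simply be deleted from Theorem \ref{THE_upper}. An eigenspace of $B$ of codimension $n$ meets the span of the first $n+1$ basis vectors, so Lemma \ref{LEM_eigenvector} gives $\tss\ge1/|\lambda_{n+1}|$. A control operator of bounded rank therefore never gives a vanishing time; a related obstruction appears in \cite{RankOne}. For $\lambda_j=2^j$ and one controlled qubit, the same inequality gives $\tss\ge2^{-d/2-1}$, which is exponentially larger than $d/|\lambda_d|$.

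\paragraph{Limits of the results.} The upper bound is proved for fixed $k$, and we give no rate for the $o(1)$ in its exponent. We do not show that the minimum $Q$ is sharp when $k$ grows with $d$. The exponent $a=1$ is optimal for the class of isotropic ensembles with multiplicities at most $(1-\delta)d$. We make no such claim for the subclass with a density, where Theorem \ref{THE_lower} adds nothing to Lemma \ref{LEM_eigenvector}.

\end{document}
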